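\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1:} }{$\blacksquare$\vskip\belowdisplayskip}

\newcommand{\real}{\mathbb{R}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Ecal}{\mathcal{E}}

\begin{document}

\title{Reconstruction on Trees:\\
Exponential Moment Lower Bounds for Low-Degree Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a Markov chain run down the $b$-ary tree. Its transition matrix $M$ is assumed to be diagonalizable, with positive entries and a real second eigenvalue $\lambda$ such that $b\lambda^2>1$. Peres and Roch proved that the linear root estimator $S_n$ is sub-Gaussian, uniformly in the depth $n$. It follows that its log-moment-generating function is $O(|\zeta|^\alpha)$ at infinity, where $\alpha=\ln b/\ln|b\lambda|$. We show that unbiased polynomial estimators of degree $o(\theta^{-n})$ cannot improve this order uniformly in $n$, for an explicit $\theta=\theta(M)<1$. For the symmetric two-state chain we have $\theta=|\lambda|$ and the threshold is exact, since degree $|\lambda|^{-n}$ suffices for a uniformly bounded estimator. For this chain, the least $L^p$ norm of an unbiased estimator of degree at most $d$ has order
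\begin{equation*}
1+\frac{\min\{pd,\,b^n\}^{1-1/\alpha}}{d},
\end{equation*}
for all $n$, $d$ and $p$. For every asymmetric two-state chain and all large $b$, we construct bounded unbiased estimators whose degree is exponentially smaller than functions of $S_n$ require.
\end{abstract}

\section{Introduction}

We begin with the model and the statements. Earlier work and motivation come afterwards.

\paragraph{Basic setup.}
Fix $b,k\geq 2$ and write $[k]=\{1,\ldots,k\}$. The infinite $b$-ary tree has root $\rho$ and levels $L_0,L_1,\ldots$ Let $M$ be a $k\times k$ stochastic matrix with stationary distribution $\pi$. The root receives a state $\xi_\rho$ with law $\pi$, and the children of a vertex in state $i$ draw their states independently from row $i$ of $M$. Throughout the paper we assume:
\begin{quote}
(A) $M$ has positive entries and is diagonalizable. It has a real eigenvalue $\lambda$ that is second largest in absolute value, and $b\lambda^2>1$.
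\end{quote}
Take a real vector $\nu$ with $M\nu=\lambda\nu$ and $\sum_i\pi_i\nu_i^2=1$. The variables $\sigma_v=\nu_{\xi_v}$ then have mean $0$ and variance $1$. The letters $c,C$ denote positive finite constants that may change from line to line. Unless we say otherwise, they depend only on $M$, $\nu$ and $b$.

\paragraph{Reconstruction.}
A function $f:[k]^{L_n}\to\real$ is called an \emph{estimator on level $n$}, and is identified with the random variable $f(\xi_{L_n})$. It is \emph{unbiased} if $\expec[f\,|\,\xi_\rho]=\sigma_\rho$ and \emph{normalized} if $\expec[f\sigma_\rho]=1$. Unbiased estimators are normalized. We say that $f$ has \emph{degree} at most $d$ if it is a sum of functions of at most $d$ coordinates each.

The estimator of Mossel and Peres~\cite{MP},
\begin{equation*}
S_n=(b\lambda)^{-n}\sum_{x\in L_n}\sigma_x,
\end{equation*}
is unbiased and has degree one. By Theorem~1 of Peres and Roch~\cite{PR}, there is a constant $c_0$ with
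\begin{equation}\label{eq:pr}
\expec[e^{\zeta S_n}\,|\,\xi_\rho=i]\leq e^{\nu_i\zeta+c_0\zeta^2}
\qquad (n\geq0,\ i\in[k],\ \zeta\in\real).
\end{equation}
Define
\begin{equation*}
\gamma=\frac{\ln(1/|\lambda|)}{\ln b}\in(0,1/2),
\qquad
\alpha=\frac{1}{1-\gamma}\in(1,2).
\end{equation*}
A routine conditioning argument (Lemma~\ref{lem:linear}) turns (\ref{eq:pr}) into
\begin{equation}\label{eq:linear}
\expec[e^{\zeta S_n}\,|\,\xi_\rho=i]\leq e^{C|\zeta|^\alpha},
\qquad
\|S_n\|_p\leq C\min\{p,b^n\}^\gamma,
\end{equation}
for $|\zeta|\geq1$ and $1\leq p\leq\infty$. We ask how large the degree of an estimator must be before it can do better.

\paragraph{Main results.}
Our answer involves a second parameter of the channel,
\begin{equation*}
\theta=
\begin{cases}
\left|\sqrt{M_{11}M_{22}}-\sqrt{M_{12}M_{21}}\right|, & k=2,\\[1mm]
\big(1-\sum_j\min_i M_{ij}\big)^{1/2}, & k\geq3.
\end{cases}
\end{equation*}
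We have $|\lambda|\leq\theta<1$, so $|\lambda|=\theta^\kappa$ for some $\kappa=\kappa(M)\geq1$. When $k=2$, we have $\kappa=1$ exactly when $M$ is symmetric. These facts are checked in Section~\ref{section:proof}.

\begin{theorem}[Exponential Moment Lower Bound]\label{thm:mgf}
Assume (A). There is $c>0$ with the following property. Let $0\leq m\leq n$ be integers, and let $f$ be a normalized estimator on level $n$ of degree at most $\theta^{-(n-m)}$. Then $\|f\|_p\geq c\,p^\gamma$ for some $p\in[b^m,b^n]$. Moreover, there are $i\in[k]$ and $\zeta\in\real$ with $|\zeta|\geq|b\lambda|^m$ such that
\begin{equation*}
\expec[e^{\zeta f}\,|\,\xi_\rho=i]\geq e^{c|\zeta|^\alpha}.
\end{equation*}
\end{theorem}

The constant here does not depend on the degree. A single moment chosen in advance, on the other hand, can be reduced by raising the degree. Let $\Ncal_n(d,p)$ be the least $L^p$ norm of a normalized estimator on level $n$ of degree at most $d$.

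\begin{theorem}[Degree Versus Moments]\label{thm:trade}
Assume (A). There are $c,C>0$ such that, for all integers $n\geq0$, $d\geq1$ and all $p\in[1,\infty]$,
\begin{equation*}
c\left(1+\frac{\min\{pd,b^n\}^\gamma}{d^{\kappa}}\right)
\leq\Ncal_n(d,p)\leq
C\left(1+\frac{\min\{pd,b^n\}^\gamma}{d}\right).
\end{equation*}
The upper bound is achieved by a polynomial in $S_n$.
\end{theorem}

For the symmetric two-state chain the two bounds match. In that case, any uniform improvement on the order $|\zeta|^\alpha$ requires as large a degree as boundedness does.

\begin{corollary}\label{cor}
Assume (A), with $k=2$ and $M$ symmetric. The least $L^p$ norm of an unbiased estimator on level $n$ of degree at most $d$ is within constant factors of $1+\min\{pd,b^n\}^\gamma/d$. Furthermore, for a sequence of positive integers $d_n$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\inf_n d_n|\lambda|^n>0$.
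\item[(ii)] There are unbiased $f_n$ on level $n$, of degree at most $d_n$, with $\sup_n\|f_n\|_\infty<\infty$.
\item[(iii)] There are unbiased $f_n$ on level $n$, of degree at most $d_n$, with
\begin{equation*}
\sup_{n,i}\,\ln\expec[e^{\zeta f_n}\,|\,\xi_\rho=i]=o(|\zeta|^\alpha)
\quad\text{as }|\zeta|\to\infty.
\end{equation*}
\end{enumerate}
\end{corollary}

One might expect that $\kappa$ can always be replaced by $1$. The next theorem shows that this fails for every asymmetric two-state chain once $b$ is large.

\begin{theorem}[Two-State Chains]\label{thm:example}
Assume (A), with $k=2$.
\begin{enumerate}
\item[(a)] If a normalized estimator $f$ of degree at most $d$ is a function of $S_n$, then $\|f\|_\infty\geq c\,|\lambda|^{-n}/d$.
\item[(b)] For each $\kappa'\in(0,\kappa)$ there are $b_0$ and $C$, depending on $M$ and $\kappa'$, such that for all $b\geq b_0$, $n\geq0$ and $d\geq1$,
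\begin{equation*}
\Ncal_n(d,\infty)\leq C\left(1+\frac{|\lambda|^{-n}}{d^{\kappa'}}\right).
\end{equation*}
\end{enumerate}
\end{theorem}

Since $b^{\gamma n}=|\lambda|^{-n}$, the exponent $\kappa$ in Theorem~\ref{thm:trade} is, for two states, the best one that does not depend on $b$. As an illustration, let the rows of $M$ be $(0.9,0.1)$ and $(0.5,0.5)$, so that $\lambda=2/5$ and $\theta=1/\sqrt5$. Uniformly bounded normalized estimators that are functions of $S_n$ need degree of order $(5/2)^n$. General ones need degree of order at least $(\sqrt5)^n$, and $(\sqrt5+\varepsilon)^n$ suffices for large $b$. We do not determine the exact power of $d$ when $k\geq3$, or for asymmetric $M$ at a fixed $b$.

\paragraph{Related results.}
Exponents like $\alpha$ are familiar from branching processes~\cite{BB}, and in the symmetric case $S_n$ is essentially the signed cascade of Barral and Mandelbrot~\cite{BM}. We claim no novelty for (\ref{eq:linear}).

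Degree lower bounds for reconstruction were initiated by Koehler and Mossel~\cite{KM}. Huang and Mossel~\cite{HM} proved that, when $b\lambda^2<1$, polynomials of degree at most $e^{cn}$ have vanishing correlation with the root. These are $L^2$ statements, and they fail under (A) because of $S_n$ itself. To our knowledge, the present degree lower bounds are the first in the Kesten-Stigum phase $b\lambda^2>1$. Moitra, Mossel and Sandon~\cite{MMS} proved a lower bound against $\mathbf{AC}^0$ circuits that does hold in this phase. They let each level of the tree simplify the circuit, and we follow that plan with polynomials.

Our key step, Lemma~\ref{lem:reduce}, says that one level multiplies a large degree by $\theta+o(1)$, up to a small uniform error. Lowering the degree of a bounded polynomial on a shrunken cube also appears in the composition theorem for approximate degree of Pednekar and Podder~\cite{PP}. Here the exact factor is essential, since a constant lost at each level would change the exponent. Belovs and Jeffery~\cite{BJ} make the same point about quantum algorithms. They show that, in the transducer model, purifying a bit of bias $\pm\lambda$ costs exactly $1/|\lambda|$ queries. Query lower bounds of this kind do not imply degree lower bounds. However, their purifiers and the span programs of~\cite{RS} suggested the construction behind Theorem~\ref{thm:example}(b).

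Several of our tools are classical. Lemma~\ref{lem:trig} is a trigonometric form of Lorentz's theorem on incomplete polynomials~\cite{Lo}. Eskenazis and Ivanisvili~\cite{EI} systematically transfer one-variable inequalities to the cube through the noise operator. Our construction uses Bruggeman's effective-medium equation~\cite{Br} and Babenko's way of truncating a power series~\cite{Ba}. For $k=2$, the quantity $\theta$ is known from the non-reconstruction criterion $b\theta^2\leq1$; see~\cite{Ma}.

\paragraph{Motivation.}
Peres and Roch needed (\ref{eq:pr}) to obtain concentration for empirical correlations between reconstructed ancestral states in a phylogeny. Bounded estimators give such concentration at once, while $S_n$ has the merit of algebraic simplicity. It is natural to hope that a polynomial correction to $S_n$ of moderate degree offers both. Theorem~\ref{thm:mgf} shows that it does not.

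There is also a computational consequence. The acceptance probability of a quantum algorithm making $t$ queries to the leaves has degree at most $2t$~\cite{BBCMW}. By Lemma~\ref{lem:sup}, its covariance with $\sigma_\rho$ is at most $Ct^\kappa|\lambda|^n$ in absolute value.

\paragraph{Organization.}
Section~\ref{section:proof} contains five lemmas for the lower bounds and two for the upper bounds, followed by the proofs of the results above.

\section{Proof}\label{section:proof}

Write $\Phi(f)=\expec[f\sigma_\rho]$. For $f$ on level $n\geq1$, let $Kf=\expec[f\,|\,\xi_{L_{n-1}}]$, an estimator on level $n-1$. The operator $K$ increases neither the degree nor any $L^p$ norm, and $\Phi(Kf)=\Phi(f)$ by the Markov property.

Let $\beta=\ln(1/\min_{i,j}M_{ij})$. Every configuration on $L_m$ has probability at least $e^{-\beta b^m}$. Hence, for $g$ on level $m$, the norm $\|g\|_\infty$ is a maximum over all configurations, and
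\begin{equation}\label{eq:nik}
\|g\|_\infty\leq e^{\beta b^m/p}\,\|g\|_p.
\end{equation}

For a stochastic matrix $B$, put $B^{\otimes}f(y)=\sum_z f(z)\prod_v B_{y_vz_v}$. Then $Kf(y)=M^\otimes f(\bar y)$, where $\bar y$ gives each vertex the state that $y$ gives its parent. Suppose that $B=\one\mu+a\Delta$ for a row vector $\mu$, a scalar $a$ and a matrix $\Delta$. If $\phi$ depends only on the coordinates in $A$, then
\begin{equation}\label{eq:expand}
B^\otimes\phi(y)=\sum_{U\subseteq A}a^{|U|}\sum_{z\in[k]^A}\phi(z)
\prod_{v\in U}\Delta_{y_vz_v}\prod_{v\in A\setminus U}\mu_{z_v}.
\end{equation}
The term indexed by $U$ depends on $y$ only through the coordinates in $U$.

Let $\Tcal_N$ be the space of real trigonometric polynomials of degree at most $N$. The parameter $\theta$ enters through a family of matrices that are stochastic for every $u\in\real$ and satisfy
\begin{equation}\label{eq:loop}
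M(u)=\one\mu(u)+(\sin u)^q\Delta,
\qquad M(s)=M,\qquad |\sin s|=\theta,
\end{equation}
for some $s\in\real$ and $q\in\{1,2\}$, where the entries of $\mu(u)$ lie in $\Tcal_q$.
\begin{enumerate}
\item
If $k=2$, write $M_{i1}=\cos^2\varphi_i$ with $\varphi_i\in(0,\pi/2)$, and put $t=\varphi_1+\varphi_2$, $s=\varphi_2-\varphi_1$. Define $M(u)$ by its first column:
\begin{equation*}
M(u)_{11}=\frac{1+\cos(t-u)}2,\qquad M(u)_{21}=\frac{1+\cos(t+u)}2.
\end{equation*}
The addition formulas give (\ref{eq:loop}) with $q=1$. They also give $\lambda=M_{11}-M_{21}=\sin t\sin s$. So $|\lambda|\leq\theta<1$, and $|\lambda|=\theta$ exactly when $t=\pi/2$, that is, when $M$ is symmetric.
\item
If $k\geq3$, subtracting the column minima gives $M=(1-\theta^2)\one\mu+\theta^2\Delta$, with $\theta<1$, $\mu$ a probability vector and $\Delta$ stochastic. Take $M(u)=\cos^2u\,\one\mu+\sin^2u\,\Delta$ and $q=2$. Comparing the oscillations of $M\nu$ and $\nu$ shows that $|\lambda|\leq\theta^2\leq\theta$.
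\end{enumerate}

The first lemma concerns one variable. Given $N\geq 1$, let $\Wcal_D$ consist of those $P\in\Tcal_N$ for which $P(u)/\sin^Du$ is a trigonometric polynomial.

\begin{lemma}\label{lem:trig}
For integers $0\leq r<D$, all $P\in\Wcal_D$ and all $s\in\real$,
\begin{equation*}
|P(s)|\leq\sqrt{2N+1}\left(\frac{N|\sin s|}{D-r}\right)^r\|P\|_\infty.
\end{equation*}
\end{lemma}
\begin{proof}
Norms in this proof refer to the uniform probability measure on $[-\pi,\pi]$. For $\ell\geq2$, let $\Ecal_\ell$ be the span of the functions $P_j(u)=\sin^\ell u\cos^ju$ with $0\leq j\leq N-\ell$, and let
\begin{equation*}
HP=-P''+\frac{\ell(\ell-1)}{\sin^2u}P.
\end{equation*}
Differentiation gives $HP_j=(\ell+j)^2P_j-j(j-1)P_{j-2}$. Thus $H$ maps $\Ecal_\ell$ to itself, with eigenvalues at most $N^2$. It is symmetric by integration by parts, so for $P\in\Ecal_\ell$,
\begin{equation*}
\|P'\|_2^2+\ell(\ell-1)\|P/\sin\|_2^2=\langle HP,P\rangle\leq N^2\|P\|_2^2.
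\end{equation*}
Splitting $P/\sin^\ell$ into even and odd parts shows that $\Wcal_\ell=\Ecal_\ell\oplus\Ecal_{\ell+1}$. The summands have opposite parities, so they are orthogonal both before and after division by $\sin u$. Therefore
\begin{equation*}
\|P/\sin\|_2\leq\frac{N}{\ell-1}\|P\|_2\qquad(P\in\Wcal_\ell).
\end{equation*}
Applying this with $\ell=D,\ldots,D-r+1$, we find that $Q=P/\sin^r$ satisfies $\|Q\|_2\leq(N/(D-r))^r\|P\|_\infty$. Finally, $Q\in\Tcal_N$, so $|Q(s)|\leq\sqrt{2N+1}\,\|Q\|_2$ by Cauchy-Schwarz.
\end{proof}

We now show that moving up one level lowers the degree. The error does not depend on the number of variables.

\begin{lemma}\label{lem:reduce}
Let $d\geq1$ and $\delta\geq1/d$ be real, and let $f$ on level $n\geq1$ have degree at most $d$. Then $Kf=g+w$, where
\begin{equation*}
\deg g\leq(\theta+5\delta)d,\qquad \deg w\leq d,\qquad
\|w\|_\infty\leq3\sqrt d\,e^{-\delta^2d/2}\|f\|_\infty.
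\end{equation*}
\end{lemma}
\begin{proof}
If $\delta\geq1$, take $w=0$. Otherwise, with $q$ and $s$ as in (\ref{eq:loop}), put
\begin{equation*}
N=q\lfloor d\rfloor,\qquad r=\lceil q\delta d\rceil,\qquad D=\lceil q\theta d\rceil+2r.
\end{equation*}
Equip $\Tcal_N$ with the supremum norm. By Lemma~\ref{lem:trig}, the functional $P\mapsto P(s)$ on $\Wcal_D$ has norm at most
\begin{equation*}
\sqrt{5d}\left(\frac{\theta}{\theta+\delta}\right)^{r}
\leq3\sqrt d\,(1+\delta)^{-\delta d}\leq3\sqrt d\,e^{-\delta^2d/2}.
\end{equation*}
By the Hahn-Banach theorem, it extends to a linear functional $\Lambda$ on $\Tcal_N$ with the same norm.

For $y\in[k]^{L_{n-1}}$, let $P_y(u)=M(u)^\otimes f(\bar y)$. Then $P_y(s)=Kf(y)$, and $\|P_y\|_\infty\leq\|f\|_\infty$ because $M(u)$ is stochastic. By (\ref{eq:expand}), $P_y$ is a sum of terms associated with sets $U$ of size at most $d$. Such a term lies in $\Tcal_N$, is divisible by $(\sin u)^{q|U|}$, and depends on at most $|U|$ coordinates of $y$. Define
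\begin{equation*}
w(y)=\Lambda(P_y),\qquad g(y)=P_y(s)-\Lambda(P_y).
\end{equation*}
Both claims about $w$ follow. A term with $q|U|\geq D$ lies in $\Wcal_D$ and so contributes nothing to $g$. Hence $\deg g\leq D/q\leq(\theta+2\delta)d+3\leq(\theta+5\delta)d$.
\end{proof}

Lemma~\ref{lem:reduce} is useful only for large $d$, so bounded degrees need a separate argument. For real $d\geq0$, let
\begin{equation*}
a_n(d)=\sup\left\{|\lambda|^{-n}|\Phi(f)|\ :\ f\text{ on level }n,\ \deg f\leq d,\ \|f\|_\infty\leq1\right\},
\end{equation*}
and let $a(d)=\sup_na_n(d)$. We have $a_n(d)\leq|\lambda|^{-n}$ and $a(0)=0$.

\begin{lemma}\label{lem:fixed}
For every $d$, we have $a(d)<\infty$.
\end{lemma}
\begin{proof}
We use induction on the integer $d\geq1$. As $M$ is diagonalizable, there is $C_0$ such that $|(M^h)_{ij}-\pi_j|\leq\varepsilon_h\pi_j$ for all $h\geq0$ and all $i,j$, where $\varepsilon_h=C_0|\lambda|^h$. Write $M^h=\one\pi+\varepsilon_h\Delta_h$. Then $B_h=\one\pi+\Delta_h$ is stochastic.

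Let $f$ on level $n\geq h$ have degree at most $d$. For $y\in[k]^{L_{n-h}}$, let $\tilde y$ give each vertex of $L_n$ the state of its ancestor in $L_{n-h}$. We claim that
\begin{equation*}
y\mapsto K^hf(y)-\varepsilon_h^d\,B_h^\otimes f(\tilde y)
\end{equation*}
has degree at most $d-1$. By linearity we may assume that $f$ depends on a set $A$ of at most $d$ coordinates. If $A$ has fewer than $d$ ancestors in $L_{n-h}$, both terms have degree at most $d-1$. Otherwise $A$ consists of $d$ vertices with distinct ancestors, and $K^hf(y)=(M^h)^\otimes f(\tilde y)$ by conditional independence. On expanding by (\ref{eq:expand}), the two terms with $U=A$ cancel. This proves the claim.

The function $y\mapsto B_h^\otimes f(\tilde y)$ has degree at most $d$ and is bounded by $\|f\|_\infty$. Therefore
\begin{equation*}
a_n(d)\leq C_0^d|\lambda|^{h(d-1)}a_{n-h}(d)+(1+\varepsilon_h^d)|\lambda|^{-h}a(d-1).
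\end{equation*}
For $d=1$, the choice $h=n$ gives $a_n(1)\leq C_0$. For $d\geq2$, fix $h\geq1$ with $C_0^d|\lambda|^{h(d-1)}\leq1/2$. The recursion then bounds $a_n(d)$ uniformly in $n$.
\end{proof}

Together, the last two lemmas control bounded estimators.

\begin{lemma}\label{lem:sup}
If $f$ on level $n$ has degree at most $d$, where $d\geq1$ is real, then
\begin{equation*}
|\Phi(f)|\leq Cd^\kappa|\lambda|^n\|f\|_\infty.
\end{equation*}
\end{lemma}
\begin{proof}
Put $d'=(\theta+5d^{-1/4})d\geq1$ and $\eta=3\sqrt d\,e^{-\sqrt d/2}$. Lemma~\ref{lem:reduce} with $\delta=d^{-1/4}$ gives, for $n\geq1$,
\begin{equation*}
|\lambda|\,a_n(d)\leq(1+\eta)a(d')+\eta\,a(d).
\end{equation*}
This also holds for $n=0$, since $a_0(d)=a_0(d')$. As $a(d)$ is finite, we get $(|\lambda|-\eta)a(d)\leq(1+\eta)a(d')$.

Choose $d_*>1$ so that $\eta\leq|\lambda|/2$ and $d'\leq(1+\theta)d/2$ whenever $d\geq d_*$. Let $\psi(d)=a(d)/d^\kappa$. Using $\theta^\kappa=|\lambda|$, we obtain for $d\geq d_*$
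\begin{equation*}
\psi(d)\leq\frac{1+\eta}{1-\eta/|\lambda|}\left(1+\frac{5d^{-1/4}}{\theta}\right)^\kappa\psi(d')
\leq(1+Cd^{-1/4})\,\psi(d').
\end{equation*}
Iterate until the argument falls in $[1,d_*)$, where $\psi\leq a(d_*)$. The arguments decrease at least geometrically, so the product of the factors $1+Cd^{-1/4}$ is bounded. Hence $\psi$ is bounded.
\end{proof}

To handle finite moments, we allow $f$ to be very large, provided that its conditional expectations shrink fast enough on the way to the root.

\begin{lemma}\label{lem:weighted}
Let $f$ on level $n$ have degree at most $d$, and let $J\in\{0,\ldots,n\}$ satisfy $\theta^Jd\geq1$. Put $x_j=\theta^jd$, and suppose that
\begin{equation*}
\|K^jf\|_\infty\leq\exp\left(\beta db^{-j}+\sqrt{x_j}\right)\qquad(0\leq j\leq J).
\end{equation*}
Then $|\Phi(f)|\leq Cd^\kappa|\lambda|^n\left(1+\|K^Jf\|_\infty\right)$.
\end{lemma}
\begin{proof}
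Let $R\geq1$ be a constant to be fixed shortly. Set $d_0=d$ and, for $0\leq j<J$,
\begin{equation*}
\delta_j=\left(2\beta(b\theta)^{-j}+2(R+1)x_j^{-1/2}\right)^{1/2},
\qquad d_{j+1}=(\theta+5\delta_j)d_j.
\end{equation*}
We have $b\theta\geq b|\lambda|>1$ and $x_j\geq\theta^{-(J-j)}$. So $\sum_{j<J}\delta_j\leq C\sqrt R$, and
\begin{equation*}
x_j\leq d_j\leq e^{C\sqrt R}x_j\qquad(0\leq j\leq J),
\end{equation*}
with $C$ independent of $R$. The numbers $\eta_j=6\sqrt{d_j}\,e^{-R\sqrt{x_j}}$ therefore satisfy
\begin{equation*}
\sum_{j<J}\eta_j\leq6e^{C\sqrt R-(R-1)}\sum_{j<J}\sqrt{x_j}\,e^{-\sqrt{x_j}}\leq Ce^{C\sqrt R-R}.
\end{equation*}
Fix $R$ so that the right-hand side is at most $1$.

Starting from $g_0=f$, apply Lemma~\ref{lem:reduce} with parameters $d_j,\delta_j$ to write $Kg_j=g_{j+1}+w_j$ for $j<J$. This is allowed because $\delta_j\geq x_j^{-1/4}\geq1/d_j$. We show by induction that $\|w_j\|_\infty\leq\eta_j$. If this holds for all smaller indices, then $\|g_j-K^jf\|_\infty\leq1$, so
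\begin{equation*}
\|g_j\|_\infty\leq2\exp\left(\beta db^{-j}+\sqrt{x_j}\right).
\end{equation*}
On the other hand, $\delta_j^2d_j/2\geq\delta_j^2x_j/2=\beta db^{-j}+(R+1)\sqrt{x_j}$. Lemma~\ref{lem:reduce} now gives $\|w_j\|_\infty\leq\eta_j$.

It follows that $\|g_J\|_\infty\leq1+\|K^Jf\|_\infty$. We have $\Phi(f)=\Phi(g_J)+\sum_{j<J}\Phi(w_j)$, so by Lemma~\ref{lem:sup},
\begin{equation*}
|\Phi(f)|\leq Cd_J^\kappa|\lambda|^{n-J}\|g_J\|_\infty+C\sum_{j<J}d_j^\kappa|\lambda|^{n-j-1}\eta_j.
\end{equation*}
Since $d_j^\kappa\leq Cx_j^\kappa=Cd^\kappa|\lambda|^j$, the lemma follows.
\end{proof}

We turn to the upper bounds. To pass between moments and exponential moments we use $e^x\geq(ex/p)^p$ for $x\geq0$, which gives
\begin{equation}\label{eq:moments}
\expec\,e^{\zeta|f|}\geq\left(e\zeta\|f\|_p/p\right)^p\qquad(\zeta>0,\ 1\leq p<\infty).
\end{equation}

\begin{lemma}\label{lem:linear}
The bounds (\ref{eq:linear}) hold.
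\end{lemma}
\begin{proof}
Always $|S_m|\leq\|\nu\|_\infty b^{\gamma m}$. For $m\leq n$, condition on the states down to level $m$ and apply (\ref{eq:pr}) in each of the $b^m$ subtrees below. This gives
\begin{equation*}
\expec[e^{\zeta S_n}\,|\,\xi_\rho=i]\leq\exp\left(\|\nu\|_\infty|\zeta|b^{\gamma m}+c_0\zeta^2b^{(2\gamma-1)m}\right).
\end{equation*}
The same inequality is trivial for $m>n$. Choosing $m$ with $b^m\leq|\zeta|^\alpha<b^{m+1}$ proves the first bound. Then (\ref{eq:moments}) with $\zeta=p^{1-\gamma}$ yields $\|S_n\|_p\leq Cp^\gamma$. Together with $|S_n|\leq\|\nu\|_\infty b^{\gamma n}$, this proves the second.
\end{proof}

The last lemma is the construction for two states. We compose holomorphic maps along the tree and pass to a polynomial only once, at the root, so that no constant factor is lost at each level.

\begin{lemma}\label{lem:medium}
Let $k=2$ and $0<\theta'<\theta$. There is $b_0=b_0(M,\theta')$ such that, for all $b\geq b_0$ and $h\geq0$, some $g$ on level $h$ satisfies
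\begin{equation*}
\deg g\leq8(\theta')^{-h},\quad\|g\|_\infty\leq2,\quad
\expec[g\,|\,\xi_\rho=1]\geq\tfrac14,\quad\expec[g\,|\,\xi_\rho=2]\leq-\tfrac14.
\end{equation*}
\end{lemma}
\begin{proof}
Suppose first that $\lambda>0$, so that $\theta=\sqrt{M_{11}M_{22}}-\sqrt{M_{12}M_{21}}$. Define $\omega>0$ and $\tau\in(0,1)$ by
\begin{equation*}
\omega=\sqrt{\frac{M_{12}}{M_{21}}},\qquad\frac{\tau}{1-\tau}=\sqrt{\frac{M_{11}M_{21}}{M_{12}M_{22}}}.
\end{equation*}
Substitution gives $M_{11}/\tau-1=\omega\theta$ and $M_{22}/(1-\tau)-1=\theta/\omega$. So we can fix $\delta\in(0,1/8]$ with
\begin{equation}\label{eq:slack}
\frac{M_{11}-2\delta}{\tau}-1\geq\omega\theta',\qquad
\frac{M_{22}-2\delta}{1-\tau}-1\geq\frac{\theta'}{\omega}.
\end{equation}
Take $b_0$ with $e^{-2\delta^2b_0}\leq\delta$.
\begin{enumerate}
\item
\emph{The local rule.} For positive $z_1,\ldots,z_b$, let $Y=Y(z_1,\ldots,z_b)$ be the unique positive solution of
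\begin{equation}\label{eq:medium}
\frac1b\sum_{j=1}^b\frac{z_j}{z_j+Y}=\tau.
\end{equation}
We claim that $Y$ extends to a holomorphic map $\mathbb H^b\to\mathbb H$, where $\mathbb H$ is the open right half-plane. Let
\begin{equation*}
\Psi(y)=\frac1{\tau b}\sum_{j=1}^b\left(z_j^{-1}+y^{-1}\right)^{-1},\qquad Y_0=1,\qquad Y_{\ell+1}=\Psi(Y_\ell).
\end{equation*}
Each $Y_\ell$ is a holomorphic map $\mathbb H^b\to\mathbb H$. For positive inputs, $\Psi$ is increasing, with $\Psi(y)>y$ on $(0,Y)$ and $\Psi(y)<y$ on $(Y,\infty)$, so $Y_\ell\to Y$. By Montel's theorem, a subsequence of $(Y_\ell-1)/(Y_\ell+1)$ converges on $\mathbb H^b$ to a holomorphic function of modulus at most $1$. The modulus is less than $1$ at positive inputs, hence everywhere by the maximum principle. The claim follows.

\item
\emph{The recursion.} Let $R_j=3(\theta')^{j-h}$. For $x\in L_h$, set $Z_x=R_0$ if $\xi_x=1$ and $Z_x=1/R_0$ if $\xi_x=2$. For a vertex $v$ above level $h$ with children $v_1,\ldots,v_b$, set
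\begin{equation}\label{eq:recursion}
Z_v=Y(Z_{v_1},\ldots,Z_{v_b})/\omega.
\end{equation}
Call $v\in L_{h-j}$ \emph{good} if $\xi_v=1$ and $Z_v\geq R_j$, or if $\xi_v=2$ and $Z_v\leq1/R_j$. We show by induction on $j$ that, given its state, each vertex is good with probability at least $1-\delta$. This is clear for $j=0$.

Let $v\in L_{h-j-1}$ and condition on $\xi_v=i$. Independently, each child is good and in state $i$ with probability at least $M_{ii}-\delta$. By Hoeffding's inequality, with probability at least $1-\delta$ the fraction of such children is at least $M_{ii}-2\delta$. On this event (\ref{eq:medium}) gives, for $i=1$ and $i=2$ respectively,
\begin{equation*}
\tau\geq(M_{11}-2\delta)\frac{R_j}{R_j+Y},\qquad
1-\tau\geq(M_{22}-2\delta)\frac{Y}{R_j^{-1}+Y}.
\end{equation*}
By (\ref{eq:slack}), these imply $Y\geq\omega R_{j+1}$ and $Y\leq\omega/R_{j+1}$ respectively. So $v$ is good.

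\item
\emph{The polynomial.} Run (\ref{eq:recursion}) with leaf values $(1+w_x)/(1-w_x)$, and let $F(w)=(Z_\rho-1)/(Z_\rho+1)$. By the first step, $F$ is holomorphic on the unit polydisc, is real at real points, and satisfies $|F|<1$. Let $\chi_x=1$ if $\xi_x=1$ and $\chi_x=-1$ otherwise, and put $r=(R_0-1)/(R_0+1)$. The second step concerns the point $w=r\chi$. Since $R_h=3$ and $(1-\delta)/2-\delta\geq5/16$, it gives
\begin{equation*}
\expec[F(r\chi)\,|\,\xi_\rho=1]\geq\tfrac5{16},\qquad\expec[F(r\chi)\,|\,\xi_\rho=2]\leq-\tfrac5{16}.
\end{equation*}
Expand $F=\sum_{j\geq0}F_j$, where $F_j$ is a homogeneous polynomial of degree $j$. With $D=\lceil2(R_0+1)\rceil$, define
\begin{equation*}
g=\sum_{j<D}\left(r^j-r^{2D-j}\right)F_j(\chi).
\end{equation*}
Then $\deg g\leq2(R_0+1)\leq8(\theta')^{-h}$. Writing $\mathcal P_r(u)=\sum_{j\in\mathbb Z}r^{|j|}e^{\mathrm iju}\geq0$ for the Poisson kernel, we have
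\begin{align*}
F(r\chi)-g&=r^D\sum_{j\geq0}r^{|j-D|}F_j(\chi)\\
&=r^D\lim_{t\uparrow1}\frac1{2\pi}\int_{-\pi}^{\pi}F(te^{\mathrm iu}\chi)\,e^{-\mathrm iDu}\,\mathcal P_r(u)\,du.
\end{align*}
Thus $|F(r\chi)-g|\leq r^D\leq e^{-4}<1/16$, and $g$ has the required properties.
\end{enumerate}
If $\lambda<0$, compute $\omega,\tau,\delta$ from the matrix obtained by exchanging the columns of $M$, which has second eigenvalue $-\lambda$ and the same $\theta$. Replace the arguments of $Y$ in (\ref{eq:recursion}) by their reciprocals, and in the second step count the good children in state $3-i$. Since $z\mapsto1/z$ preserves $\mathbb H$, the rest is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mgf}]
Let $J=n-m$, $d=\theta^{-J}$ and $x_j=\theta^jd$. Put
\begin{equation*}
\varepsilon=\max_{m\leq\ell\leq n}b^{-\gamma\ell}\|f\|_{b^\ell}>0.
\end{equation*}
For $0\leq j\leq J$, inequality (\ref{eq:nik}) with $p=b^{n-j}$ gives
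\begin{equation*}
\|K^jf\|_\infty\leq e^\beta\varepsilon|\lambda|^{-(n-j)}
=e^\beta\varepsilon|\lambda|^{-m}x_j^\kappa\leq C_1\varepsilon|\lambda|^{-m}e^{\sqrt{x_j}},
\end{equation*}
for a constant $C_1$. So Lemma~\ref{lem:weighted} applies to $f/(C_1\varepsilon|\lambda|^{-m})$. As $x_J=1$, it yields
\begin{equation*}
1=\Phi(f)\leq Cd^\kappa|\lambda|^{n-m}\varepsilon=C\varepsilon.
\end{equation*}
Hence $\|f\|_p\geq c_1p^\gamma$ for some $p\in[b^m,b^n]$, with a constant $c_1\in(0,1]$.

Now take $\zeta=p^{1-\gamma}/c_1\geq|b\lambda|^m$. By (\ref{eq:moments}), $\expec\,e^{\zeta|f|}\geq e^p$. For one choice of sign and one root state $i$, therefore,
\begin{equation*}
\expec[e^{\pm\zeta f}\,|\,\xi_\rho=i]\geq e^p/2\geq e^{p/4}=e^{(c_1\zeta)^\alpha/4}.
\end{equation*}
Both assertions hold with $c=c_1^\alpha/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
We start with the lower bound. Let $f$ be normalized, of degree at most $d$. Then $\|f\|_p\geq1/\|\nu\|_\infty$, so only the second term needs proof. For $p=\infty$ it is Lemma~\ref{lem:sup}. For $p<\infty$, let $m$ be the largest integer with $b^m\leq\min\{pd,b^n\}$, and let $g=K^{n-m}f/\|f\|_p$. By (\ref{eq:nik}),
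\begin{equation*}
\|K^jg\|_\infty\leq\exp(\beta b^{m-j}/p)\leq\exp(\beta db^{-j})\qquad(0\leq j\leq m).
\end{equation*}
Let $J$ be the largest integer in $[0,m]$ with $\theta^Jd\geq1$. If $J=m$, then $b^{m-J}/p\leq1$. Otherwise $db^{-J}\leq d\theta^J<1/\theta$. In both cases $\|K^Jg\|_\infty\leq e^{\beta/\theta}$. Lemma~\ref{lem:weighted}, applied on level $m$, gives
\begin{equation*}
1/\|f\|_p=\Phi(g)\leq Cd^\kappa b^{-\gamma m}\leq Cd^\kappa\min\{pd,b^n\}^{-\gamma}.
\end{equation*}

For the upper bound, use (\ref{eq:pr}) to fix $\varepsilon\in(0,1]$ such that
\begin{equation*}
\varepsilon^2\|\nu\|_\infty\sup_n\expec\left[|S_n|^3e^{|S_n|}\right]\leq1/2.
\end{equation*}
Let $R=\max\{2\|S_n\|_{pd},1/\varepsilon\}$, and let $\ell$ be the largest odd integer not exceeding $\min\{d,\varepsilon R\}$. Consider the polynomial that equals $\sin(\ell\arcsin x)$ on $[-1,1]$, namely
\begin{equation*}
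P(x)=\ell x-\frac{\ell(\ell^2-1)}{3!}x^3+\frac{\ell(\ell^2-1)(\ell^2-9)}{5!}x^5-\cdots.
\end{equation*}
Up to sign it is the Chebyshev polynomial of degree $\ell$, so $|P(x)|\leq1+|2x|^\ell$ on $\real$. Its $j$-th coefficient is at most $\ell^j/j!$ in absolute value, so $|P(x)-\ell x|\leq|\ell x|^3e^{|\ell x|}$.

Put $f=(R/\ell)P(S_n/R)$. Then $|f-S_n|\leq\varepsilon^2|S_n|^3e^{|S_n|}$, whence $\Phi(f)\geq1/2$. Also
\begin{equation*}
\|f\|_p\leq\frac R\ell\left(1+\|2S_n/R\|_{p\ell}^\ell\right)\leq\frac{2R}\ell\leq6\max\left\{\frac Rd,\frac1\varepsilon\right\}.
\end{equation*}
By Lemma~\ref{lem:linear}, the estimator $f/\Phi(f)$ satisfies the required bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $k=2$ we have $\expec[f\,|\,\xi_\rho]=\expec f+\Phi(f)\sigma_\rho$. Centering a normalized estimator therefore makes it unbiased, and at most doubles its $L^p$ norm. As $\kappa=1$, Theorem~\ref{thm:trade} gives the first assertion, and its case $p=\infty$ shows that (i) implies (ii). Since $\alpha>1$, (ii) implies (iii). If (i) fails, then for every $m$ there is $n\geq m$ with $d_n\leq|\lambda|^{-(n-m)}$. Theorem~\ref{thm:mgf} then gives arbitrarily large $|\zeta|$ at which the supremum in (iii) is at least $c|\zeta|^\alpha$. So (iii) fails.
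\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
(a) If $d^2>b^n/2$, then $|\lambda|^{-n}/d\leq\sqrt2$ and the claim follows from $\|f\|_\infty\geq1$. So let $d^2\leq b^n/2$. With $\chi_x=\pm1$ as in Lemma~\ref{lem:medium}, put $X=b^{-n}\sum_{x\in L_n}\chi_x$ and $x_0=\pi_1-\pi_2\in(-1,1)$. Then $X-x_0$ is a nonzero constant multiple of $\lambda^nS_n$.

As $f$ is symmetric in its coordinates, symmetrization~\cite{MiPa} gives $f=P(X)$ for a polynomial $P$ of degree at most $d$. Let $\|P\|$ be the maximum of $|P|$ on $[-1,1]$. Every point of this interval is within $b^{-n}$ of a value of $X$. Markov's inequality $\|P'\|\leq d^2\|P\|$ thus gives $\|P\|\leq\|f\|_\infty+\|P\|/2$, that is, $\|P\|\leq2\|f\|_\infty$. By Bernstein's inequality for the trigonometric polynomial $P(\cos u)$,
\begin{equation*}
|f-P(x_0)|\leq d\,\|P\|\,|\arccos X-\arccos x_0|\leq Cd\,\|f\|_\infty|X-x_0|,
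\end{equation*}
where the last step uses $|x_0|<1$. Hence
\begin{equation*}
1=\Phi(f-P(x_0))\leq Cd\,|\lambda|^n\|f\|_\infty\|S_n\|_2,
\end{equation*}
and $\|S_n\|_2$ is bounded.

(b) Apply Lemma~\ref{lem:medium} with $\theta'=|\lambda|^{1/\kappa'}<\theta$. For $d<8$ the estimator $S_n$ suffices. For $d\geq8$, let $h$ be the largest integer in $[0,n]$ with $8(\theta')^{-h}\leq d$. An affine function of the estimator in the lemma is unbiased on level $h$ and is bounded by a constant depending only on $M$. Let $g_v$ be its value on the subtree below $v\in L_{n-h}$. Then
\begin{equation*}
f=(b\lambda)^{-(n-h)}\sum_{v\in L_{n-h}}g_v
\end{equation*}
is unbiased, has degree at most $d$, and satisfies $\|f\|_\infty\leq C|\lambda|^{h-n}$. If $h=n$, this bound is a constant. If $h<n$, maximality gives $|\lambda|^h=(\theta')^{h\kappa'}\leq Cd^{-\kappa'}$, as required.
\end{proof}

\begin{thebibliography}{BBC+01}

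\bibitem[Bab58]{Ba}
K.~I. Babenko.
\newblock Best approximations to a class of analytic functions.
\newblock {\em Izv. Akad. Nauk SSSR Ser. Mat.}, 22, 1958.

\bibitem[BB93]{BB}
J.~D. Biggins and N.~H. Bingham.
\newblock Large deviations in the supercritical branching process.
\newblock {\em Adv. in Appl. Probab.}, 25, 1993.

\bibitem[BBC+01]{BBCMW}
R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de~Wolf.
\newblock Quantum lower bounds by polynomials.
\newblock {\em J. ACM}, 48, 2001.

\bibitem[BJ25]{BJ}
A.~Belovs and S.~Jeffery.
\newblock Space-efficient quantum error reduction without log factors.
\newblock arXiv:2502.09249, 2025.

\bibitem[BM09]{BM}
J.~Barral and B.~Mandelbrot.
\newblock Fractional multiplicative processes.
\newblock {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 45, 2009.

\bibitem[Bru35]{Br}
D.~A.~G. Bruggeman.
\newblock Berechnung verschiedener physikalischer Konstanten von heterogenen Substanzen.~I.
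\newblock {\em Ann. Phys.}, 416, 1935.

\bibitem[EI19]{EI}
A.~Eskenazis and P.~Ivanisvili.
\newblock Polynomial inequalities on the Hamming cube.
\newblock arXiv:1902.02406, 2019.

\bibitem[HM25]{HM}
H.~Huang and E.~Mossel.
\newblock Optimal low degree hardness for broadcasting on trees.
\newblock arXiv:2502.04861, 2025.

\bibitem[KM21]{KM}
F.~Koehler and E.~Mossel.
\newblock Reconstruction on trees and low-degree polynomials.
\newblock arXiv:2109.06915, 2021.

\bibitem[Lor77]{Lo}
G.~G. Lorentz.
\newblock Approximation by incomplete polynomials (problems and results).
\newblock In {\em Pad\'e and Rational Approximation}. Academic Press, 1977.

\bibitem[Mar03]{Ma}
J.~B. Martin.
\newblock Reconstruction thresholds on regular trees.
\newblock In {\em Discrete Random Walks}, DMTCS Proceedings, 2003.

\bibitem[MMS19]{MMS}
A.~Moitra, E.~Mossel, and C.~Sandon.
\newblock Parallels between phase transitions and circuit complexity?
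\newblock arXiv:1904.05483, 2019.

\bibitem[MP69]{MiPa}
M.~Minsky and S.~Papert.
\newblock {\em Perceptrons}.
\newblock MIT Press, 1969.

\bibitem[MP03]{MP}
E.~Mossel and Y.~Peres.
\newblock Information flow on trees.
\newblock {\em Ann. Appl. Probab.}, 13(3):817--844, 2003.

\bibitem[PP26]{PP}
S.~Pednekar and S.~Podder.
\newblock A general composition theorem for approximate degree.
\newblock arXiv:2609.30139, 2026.

\bibitem[PR09]{PR}
Y.~Peres and S.~Roch.
\newblock Reconstruction on trees: exponential moment bounds for linear estimators.
\newblock arXiv:0908.2056, 2009.

\bibitem[RS12]{RS}
B.~W. Reichardt and R.~\v{S}palek.
\newblock Span-program-based quantum algorithm for evaluating formulas.
\newblock {\em Theory Comput.}, 8, 2012.

\end{thebibliography}

\end{document}
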